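# The Complexity of Deep Separation for Conic Systems

Claude

*Autonomous unpublished manuscript*

The re-scaled perceptron algorithm of Belloni, Freund and Vempala solves a conic system $Ax\in\mathbf{int}\,K$ by calling a *deep-separation oracle*. We ask whether one such call is easier than solving the system, and by how much. We first count real-number operations, with bounds that may not depend on conditioning, and we allow radicals, exact eigenvalues and roots of polynomials. Deep separation has polynomial cost for products of second-order cones and integral polyhedral cones, even with exponentially many facets. For positive semi-definite matrices of order $k$ its cost is $2^{\Theta(k)}$, while solving the system costs $2^{\Theta(k^2)}$. The lower bounds are unconditional. If square roots are the only roots allowed, a symmetric cone has an oracle of finite cost exactly when it is a product of half-lines and second-order cones. In the bit model, semi-definite deep separation is polynomial-time equivalent to exact semi-definite feasibility.

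*Key words:* Convex Cones; Perceptron; Separation Oracle; Semi-definite Programming; Galois Group

## 1. Introduction

Let $K\subset\mathbb R^m$ be a regular convex cone and let $A:\mathbb R^n\to\mathbb R^m$ be linear. This paper concerns the system

$$Ax\in\mathbf{int}\,K \tag{1}$$

and its feasibility cone $\mathcal F=\{x:Ax\in K\}$. Belloni, Freund and Vempala [6] extended the re-scaled perceptron algorithm of Dunagan and Vempala [10] to (1) by means of a deep-separation oracle. Given $x$, this oracle either finds a valid inequality for $\mathcal F$ that $x$ violates by a prescribed angle, or certifies that no *extreme* valid inequality is violated by more. We call the oracle *strong* if its certificate covers all valid inequalities.

For the non-negative orthant the oracle is a scan of the rows of $A$. For a second-order cone, the oracle of [5, 6] has a cost that depends doubly logarithmically on a condition measure. For the semi-definite cone, one eigenvalue decomposition suffices when $A$ is the identity. For general $A$, however, the oracle of [6, §6.4] solves an auxiliary conic system, at a cost that grows with the logarithm of a condition measure. Whether a simpler and more efficient oracle exists is left open there. Later re-scaling methods [20, 15, 9] avoid the oracle, and we know of no lower bound for it.

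We determine how the cost of the oracle compares with the cost of solving (1), when neither may depend on conditioning. Table 1 gives the answer.

| Cone $K$ | Deep separation | Solving (1), or strong deep separation |
|---|---|---|
| integral polyhedral | polynomial | not determined here |
| product of $q$ three-dimensional second-order cones | polynomial | $2^{\Theta(q)}$ |
| positive semi-definite, order $k$ | $2^{\Theta(k)}$ | $2^{\Theta(k^2)}$ |

Table 1: Cost in the model of Section 2.3, omitting factors polynomial in $n$. The first row assumes an ordinary separation routine for $K^*$.

Thus the restriction to extreme inequalities, which is motivated informally in [6, Remark 2.1], saves an exponential factor. In the semi-definite case the oracle nevertheless remains exponential, already for invertible $A$, that is, for re-scalings of the semi-definite cone itself. In particular no bounded number of eigenvalue decompositions of polynomial size can implement it. We also show that in the bit model, merely learning which of its two answers the oracle gives is as hard as exact semi-definite feasibility.

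Galois theory has been used to rule out formulas for *exact* solutions by Bajaj [2], by Bannister, Devanny, Eppstein and Goodrich [3], and, for semi-definite programs, by Nie, Ranestad and Sturmfels [19]. Those results do not apply directly here, because the acceptable answers in our hard instances form a set with non-empty interior. Lower bounds for approximating algebraic functions, such as [17], are closer in spirit.

Section 2 defines the oracles and the model. Section 3 gives the polynomial oracles. Section 4 develops the method for lower bounds, and Section 5 applies it and proves matching upper bounds. Section 6 treats the bit model. The main ideas are as follows.

If the extreme rays of $K^*$ are small integer vectors, then those lying in a very thin region lie in a hyperplane, so ill-conditioning can be traded for a drop in dimension. For curved cones we instead turn ill-conditioning against the algorithm. We compress a subspace $\mathcal L$ by a factor $\varepsilon$, so that every deep cut comes from a point of $K^*$ within angle $O(\varepsilon)$ of $\mathcal L$. An algorithm of bounded cost performs the same steps for all small $\varepsilon$, so the leading term of its output gives an *exact* point of $\mathcal L\cap K^*$. It remains to choose $\mathcal L$ so that it contains an extreme ray and all such points are algebraically complicated. In the bit model we use a different device: two extra variables turn every valid inequality into a limit of extreme ones.

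## 2. Preliminaries

### 2.1 Convex Cones

A closed convex cone is *regular* if it is pointed and has non-empty interior. We write $C^*$ for the dual of $C$, $\mathbf{ext}\,C$ for the non-zero vectors on its extreme rays, and $\cos(d,x)=\langle d,x\rangle/(\|d\|\|x\|)$. The second-order cone in $\mathbb R^m$ is $Q^m$. The space $S^k$ of symmetric matrices of order $k$ carries the trace inner product and its usual orthonormal basis, and $S^k_+$ is its positive semi-definite cone. The cones $S^2_+$ and $Q^3$ are isometric, by a map defined over $\mathbb Q(\sqrt2)$.

We call $A$ *admissible* if (1) has a solution.

**LEMMA 2.1** *If $A$ is admissible, then $\mathcal F^*=A^*K^*$, every extreme ray of $\mathcal F^*$ is the image of an extreme ray of $K^*$, and the solutions of (1) are dense in $\mathcal F$.*

PROOF. Let $x_0$ solve (1). The base $\{\lambda\in K^*:\langle Ax_0,\lambda\rangle=1\}$ is compact, and $A^*$ maps it into the hyperplane $\langle x_0,d\rangle=1$. Hence $A^*K^*$ is closed. Its dual is $\mathcal F$, which gives the first claim. Extreme points of the image of the base are images of extreme points. Finally, $x+\varepsilon x_0$ solves (1) for $x\in\mathcal F$ and $\varepsilon>0$. □

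### 2.2 Oracles

**DEFINITION 2.1** *Let $0<s\le t<1$. An $(s,t)$-oracle for $K$ receives an admissible $A$ and a vector $x\ne0$. It either*

*(I) reports, correctly, that $\cos(d,x)\ge -t$ for all $d\in\mathbf{ext}\,\mathcal F^*$, or*

*(II) outputs a non-zero $d\in\mathcal F^*$ with $\cos(d,x)\le -s$.*

*The oracle is strong if (I) refers to all non-zero $d\in\mathcal F^*$.*

The deep-separation and half-deep-separation oracles of [6] are the cases $s=t$ and $s=t/2$, and either suffices for the re-scaled perceptron algorithm. Our lower bounds hold however small $s$ is and however close $t$ is to $1$.

### 2.3 Model of Computation

We combine the radical and root computation trees of [3], over the reals. A *tree* is a finite branching program with real inputs. Each node either branches on the sign of a known number or computes one of the following:

- a real constant, or the result of an arithmetic operation;
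- a *radical* $a^{1/p}$, where $a\ge0$ is known and $p$ is any positive integer attached to the node;
- the $j$-th real root of a non-zero polynomial given by its $D+1$ known coefficients (a *root node of degree $D$*).

A root node of degree $D$ costs $D$, and all other nodes cost $1$. The cost of a tree is the largest total cost of a path. Exact eigenvalue decompositions have polynomial cost.

Any algorithm that uses these operations, and whose running time is bounded in terms of $K,n,s,t$ alone, unfolds into a tree. Our lower bounds hold for all trees, and our upper bounds are uniform algorithms. We do not track bit lengths before Section 6.

## 3. Oracles of Polynomial Cost

### 3.1 Integral Polyhedral Cones

Suppose that $K^*$ is generated by integer vectors with entries in $[-\Delta,\Delta]$. Suppose also that a *separation routine* is available which, given $\lambda\in\mathbb R^m$, confirms $\lambda\in K^*$ or returns $f\in K$ with $\langle f,\lambda\rangle<0$. An example is $K=\{(y,h):\|y\|_1\le h\}$, which has $2^{m-1}$ facets.

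**THEOREM 3.1** *Such a cone has a $(t,t)$-oracle that uses a number of arithmetic operations, square roots and calls to the routine polynomial in $n$, $m$ and $\ln(2\Delta)$.*

The proof uses the dimension reduction of Grötschel, Lovász and Schrijver [12, Chapter 6]. Chubanov's algorithm [8], which finds a fractional solution or excludes binary ones, has a guarantee of the same form.

PROOF. Put
$$\varphi(\lambda)=\langle Ax,\lambda\rangle+t\|x\|\|A^*\lambda\|,\qquad C=\{\lambda\in K^*:\varphi(\lambda)<0\},$$
and let $Z$ be the set of integer points of $C\cap[-\Delta,\Delta]^m$. Any $\lambda\in C$ gives answer (II) with $d=A^*\lambda$. If $Z$ is empty, then (I) holds by Lemma 2.1. For $\lambda\notin C$, the routine or a subgradient of $\varphi$ supplies $f$ with $\langle f,\lambda'\rangle>\langle f,\lambda\rangle$ for all $\lambda'\in C$. Set
$$\eta=\frac1{2m\Delta},\qquad \bar q=2^{m^2}\eta^{-m},\qquad \delta=\frac1{4\bar q\,(2+m\Delta)}.$$

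We maintain a subspace $V\supset Z$, initially $\mathbb R^m$. If $V=\{0\}$ we report (I). Otherwise we identify $V$ with $\mathbb R^r$ using $r$ of the coordinates, so that $Z\subset\mathbb Z^r\cap[-\Delta,\Delta]^r$.

Run the central-cut ellipsoid method for $C\cap V$ (bisection if $r=1$) from the ball of radius $m\Delta$. If a center lies in $C$, we answer (II). If a separating vector vanishes on $V$, then $C\cap V$ is empty and we report (I). Otherwise, after $O(m^2\ln(m\Delta/\delta))$ steps, the ellipsoid $\{c+\Sigma^{1/2}w:\|w\|\le1\}$ has $\det\Sigma\le\delta^{2r}$. For each $v\in Z$ it contains the segment $(0,1]v\subset C$, and hence also the origin.

By Hadamard's inequality the largest diagonal entry $\beta=(\Sigma^{-1})_{ii}$ is at least $\delta^{-2}$. The vector $u=\Sigma^{-1}e_i/\beta$ has $\|u\|_\infty=u_i=1$ and $u^T\Sigma u=1/\beta$. Therefore $|\langle u,v\rangle|\le2\delta$ on $Z$.

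By bisection, round $u$ to a dyadic vector $\tilde u$ with $\|\tilde u-u\|_\infty\le\delta$ and $\tilde u_i=1$. Simultaneous approximation [16, Proposition 1.39] finds, in polynomial time, an integer $1\le q\le\bar q$ and $p\in\mathbb Z^r$ with $\|q\tilde u-p\|_\infty\le\eta$. Then $p_i=q\neq0$, and for $v\in Z$,
$$|\langle p,v\rangle|\le \eta m\Delta+\bar q\,(m\Delta+2)\delta=3/4 .$$
Hence $\langle p,v\rangle=0$. We replace $V$ by its intersection with $p^\perp$ and repeat, at most $m$ times. □

### 3.2 Second-order Cones

We next remove the condition measure from the bound in [6, §6.2].

**THEOREM 3.2** *For $s<t$, the cone $Q^m$ has a strong $(s,t)$-oracle that uses a number of arithmetic operations and square roots polynomial in $n$, $m$ and $\ln(2/(t-s))$.*

PROOF. Write $Ay=(My,g^Ty)$ and $G=gg^T-M^TM$. We first compute a factorization $G=T^T\Lambda T$ with $\Lambda$ diagonal and
$$\|T\|,\ \|T^{-1}\|\le R:=(1+\sqrt{2n})^n .$$
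Let $\gamma$ be the largest absolute value of an entry of $G$. If it occurs off the diagonal, diagonalize the $2\times2$ principal submatrix containing it by a plane rotation. Some diagonal entry now has absolute value at least $\gamma$, and the other entries of its row have absolute value at most $\sqrt2\gamma$. Eliminating them requires a matrix that, like its inverse, has norm at most $1+\sqrt{2n}$. Continue on the remaining block until it is zero or empty.

The matrix $G$ has exactly one positive eigenvalue, since $A$ is admissible and $G$ is negative semi-definite on $g^\perp$. So we may take $\Lambda$ to be a positive multiple of $\mathrm{diag}(1,-\alpha_2^2,\dots,-\alpha_n^2)$, with $\alpha_i\ge 0$. The solutions of (1) form one of the two components of $\{y:y^TGy>0\}$. Choose the sign of the first row of $T$ so that $g^TT^{-1}e_1>0$. Then Lemma 2.1 gives
$$\mathcal F=\{y:(Ty)_1\ge\|(\alpha_i(Ty)_i)_{i\ge2}\|\},$$
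and shows that $\mathcal F^*$ consists of the vectors
$$d(\nu)=T^T\big(\nu_1,(\min\{1,\alpha_i\}\nu_i)_{i\ge2}\big),\qquad \nu_1\ge\big\|(\nu_i/\max\{1,\alpha_i\})_{i\ge2}\big\| .$$

Let $\mathcal D$ be the set of these $\nu$ with $\|d(\nu)\|\le1$. On $\mathcal D$ we have $|\nu_i|\le R$ if $i=1$ or $\alpha_i\ge1$, and $|\nu_i|\le\nu_1\le R$ otherwise. Also $\mathcal D$ contains the ball of radius $1/(4R)$ about $e_1/(2R)$.

The function $\langle d(\nu),x\rangle/\|x\|$ takes values in $[-1,1]$ on $\mathcal D$. The ellipsoid method [7, §5.2] therefore finds a point of $\mathcal D$ minimizing it to within $t-s$ in $O(n^2\ln(nR/(t-s)))$ steps. If the value found is at most $-s$, output $d(\nu)$. Otherwise the minimum exceeds $-t$, and we report (I). □

**COROLLARY 3.1** *For $s<t$, any product of the cones in Theorems 3.1 and 3.2 has an $(s,t)$-oracle of polynomial cost.*

PROOF. As in [6, Remark 6.1], call the oracle of each factor. By Lemma 2.1, $\mathcal F^*$ is the sum of the dual feasibility cones of the factors, and an extreme ray of the sum is extreme in one summand. □

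## 4. From Deep Cuts to Exact Solutions

Let $\mathcal T$ be a tree and let $E_0\subset\mathbb R$ be a field containing its constants.

**DEFINITION 4.1** *A $\mathcal T$-tower over $E_0$ is the last field of a finite chain $E_0\subset E_1\subset\cdots\subset\mathbb R$ in which each step either adjoins a radical whose index occurs in $\mathcal T$, or has degree at most that of some root node of $\mathcal T$.*

**LEMMA 4.1** *Let the inputs of $\mathcal T$ be polynomials in $\varepsilon$ over $E_0$. For all small $\varepsilon>0$ the tree follows one path. The numbers it computes are Puiseux series in $\varepsilon$ whose coefficients all lie in one $\mathcal T$-tower over $E_0$.*

PROOF. Every computed number is a semi-algebraic function of $\varepsilon$. Such a function has a convergent real Puiseux expansion at $0^+$, and so has constant sign for small $\varepsilon$. This fixes the path.

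Suppose that all coefficients so far lie in $E$. Arithmetic operations preserve this. A non-zero argument of a radical has the form $c\,\varepsilon^r(1+h)$, with $c>0$ and $h$ of positive order. By the binomial series, its $p$-th root has coefficients in $E(c^{1/p})$.

Now let $f$ be the output of a root node of degree $D$, and let $E'$ be generated over $E$ by the coefficients of $f$. The formal Puiseux series over the algebraic closure of $E$ form an algebraically closed field, so $E'$ is algebraic over $E$. Each $E$-embedding $E'\to\mathbb C$, applied to the coefficients, sends $f$ to a formal root of the same polynomial. Distinct embeddings give distinct roots. Hence $[E':E]\le D$. □

**LEMMA 4.2** *Let $K=K^*$. Let $\mathcal L\subset\mathbb R^m$ be a subspace with a basis over $E_0$ and with $\mathcal L\cap K\ne\{0\}$. Assume one of the following:*

*(a) $\mathcal T$ solves (1) for every admissible $m\times m$ matrix $A$;*

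*(b) $\mathcal T$ is a strong $(s,t)$-oracle for invertible $A$;*

*(c) $\mathcal T$ is an $(s,t)$-oracle for invertible $A$, and $\mathcal L$ contains an extreme ray of $K$.*

*Then $\mathcal L\cap K$ contains a non-zero point with coordinates in a $\mathcal T$-tower over $E_0$.*

PROOF. The orthogonal projector $P$ onto $\mathcal L$ has entries in $E_0$. Fix a rational $e\in\mathbf{int}\,K$ and a non-zero $\bar\lambda\in\mathcal L\cap K$, chosen extreme in case (c). In each case we will apply a linear map over $E_0(\varepsilon)$ to the output of $\mathcal T$ and obtain a non-zero $\lambda(\varepsilon)\in K$ with

$$\|(I-P)\lambda(\varepsilon)\|=O(\varepsilon)\,\|\lambda(\varepsilon)\|. \tag{2}$$

This suffices. By Lemma 4.1, $\lambda(\varepsilon)=\varepsilon^r(\lambda_0+o(1))$ for some $\lambda_0\neq0$ with coordinates in a tower. Then $\lambda_0\in K$ because $K$ is closed, and $\lambda_0\in\mathcal L$ by (2).

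In case (a), take $A=P+\varepsilon ee^TP$. It is admissible, since $A\bar\lambda=\bar\lambda+\varepsilon\langle e,\bar\lambda\rangle e\in\mathbf{int}\,K$. If $y$ is the output, then $\lambda=Ay$ satisfies $\|\lambda-Py\|\le\varepsilon\|e\|^2\|Py\|$, which gives (2).

In cases (b) and (c), put $f=Pe$, so that $\langle f,\bar\lambda\rangle=\langle e,\bar\lambda\rangle>0$. Let $W=P+\gamma ff^T$, where the positive integer $\gamma$ is so large that $\cos(W\bar\lambda,f)>t$. Take
$$A=(I-P)+\varepsilon W,\qquad x=-f .$$
The matrix $A$ is symmetric and positive definite, so $\mathcal F^*=AK$. The vector $A\bar\lambda=\varepsilon W\bar\lambda$ has cosine less than $-t$ with $x$, and it is extreme in case (c). Thus (I) is false, and the tree outputs some $d=A\lambda$ with $0\ne\lambda\in K$ and $\cos(d,f)\ge s$. Since $f\in\mathcal L$,
$$s\|(I-P)\lambda\|=s\|(I-P)d\|\le s\|d\|\le\|Pd\|=\varepsilon\|W\lambda\| .$$
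This is (2). □

**LEMMA 4.3** *Let the real vector $y$ have exactly $D\ge5$ conjugates over $E_0$, and let the Galois group act on them as the full symmetric group. If the coordinates of $y$ lie in a $\mathcal T$-tower over $E_0$, then $\mathcal T$ has a root node of degree at least $D$.*

PROOF. Suppose that all root nodes have smaller degree. Let $G_i$ be the Galois group of the $D$ conjugates over the $i$-th field $E_i$ of the chain. We show by induction that $G_i$ contains the alternating group $\mathfrak A_D$.

If $[E_i:E_{i-1}]<D$, then $G_i$ has index less than $D$ in $G_{i-1}$, and $\mathfrak A_D$ has no proper subgroup of index less than $D$. If the step adjoins a radical, then $E_i$ lies in a solvable Galois extension of $E_{i-1}$. So $G_i$ contains a normal subgroup of $G_{i-1}$ with solvable quotient, and this subgroup contains the perfect group $\mathfrak A_D$.

Hence no $G_i$ fixes $y$, a contradiction. □

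## 5. The Cost of Deep Separation for Semi-definite Cones

Throughout this section, $E_{\mathcal T}$ is the field generated by $\sqrt2$ and the finitely many constants of $\mathcal T$.

### 5.1 Symmetric Cones

**THEOREM 5.1** *Let $K$ be a symmetric cone and let $s<t$. Consider trees with no root nodes and no radicals other than square roots. If $K$ is isomorphic to a product of half-lines and second-order cones, such trees provide an $(s,t)$-oracle of polynomial cost. Otherwise no such tree, of any cost, is an $(s,t)$-oracle for all invertible $A$.*

PROOF. A linear isomorphism of $K$ can be absorbed into $A$, so the first claim follows from Corollary 3.1.

In the remaining case, by the classification of symmetric cones [11, Chapter V], we may take $K$ in its standard form, with a factor consisting of the positive semi-definite Hermitian matrices of some order at least $3$ over the reals, complex numbers, quaternions or octonions. The real matrices supported on the leading $3\times3$ block meet this factor in $S^3_+$, and those of rank one are extreme in $K$.

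Choose $\theta>0$ transcendental over $E_{\mathcal T}$, and put $E_0=E_{\mathcal T}(\theta)$. Let $\mathcal L$ consist of the blocks
$$\begin{pmatrix}a&b&c\\ b&c&\theta a\\ c&\theta a&\theta b\end{pmatrix}.$$
It contains $vv^T$ for $v=(1,\theta^{1/3},\theta^{2/3})$. A positive semi-definite member has $a,b,c\ge0$ and
$$b^2\le ac,\qquad c^2\le\theta ab,\qquad \theta a^2\le bc .$$
If one of $a,b,c$ vanishes, all do. Otherwise the product of the three inequalities is an equality, so each is an equality, and $(b/a)^3=\theta$.

By Lemma 4.2(c), an oracle would place $\theta^{1/3}$ in a tower of quadratic extensions of $E_0$. This is impossible, because its degree over $E_0$ is $3$. □

**REMARK 5.1** The doubly logarithmic term removed by Theorem 3.2 is necessary for $S^3_+$. Take $\theta=2$, and consider any correct program that uses arithmetic, comparisons, square roots and finitely many rational constants. Suppose that it halts after $T$ steps on the input of Lemma 4.2(c) for some $\varepsilon$.

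The set of positive parameters that follow the same path is defined by an existential formula with $O(T)$ variables and quadratic atoms with bounded coefficients. By the proof above, its infimum is positive. By quantifier elimination [4, Theorem 14.16], this infimum is a root of an integer polynomial whose coefficients have $2^{O(T)}$ bits. Hence $T=\Omega(\ln\ln(1/\varepsilon))$, while the condition number of $A$ is $\Theta(1/\varepsilon)$.

### 5.2 Exponential Lower Bounds

To defeat root nodes we use subspaces that encode optimal solutions. Consider the program

$$\min\Big\{b^Ty:\ M_0+\sum_{i=1}^c y_iM_i\succeq0\Big\}, \tag{3}$$

whose matrices share a block-diagonal pattern. Let $\mathcal L$ be the space of triples $(X,Y,h)$, with $X$ and $Y$ of that pattern, such that for some $y$,

$$X=hM_0+\sum_i y_iM_i,\qquad \langle M_i,Y\rangle=hb_i\ \ (1\le i\le c),\qquad b^Ty+\langle M_0,Y\rangle=0. \tag{4}$$

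This is a form of the usual homogeneous self-dual system; see [24].

**LEMMA 5.1** *Suppose that (3) is strictly feasible and has a unique optimal solution $y^*$. Then $\mathcal L$ has a non-zero positive semi-definite member. Every such member has $h>0$, $y=hy^*$ and $\langle X,Y\rangle=0$, and $y^*$ is obtained from it and the data by rational operations.*

PROOF. Strong duality gives a member with $h=1$. Equations (4) imply $\langle X,Y\rangle=0$. If $h>0$, then $y/h$ and $Y/h$ are primal and dual feasible with no gap, so $y=hy^*$.

Suppose that $h=0$. Then $y^*+y$ is feasible, so $b^Ty>0$ unless $y=0$. If $X^\circ\succ0$ is a feasible matrix of (3), then $\langle M_0,Y\rangle=\langle X^\circ,Y\rangle>0$ unless $Y=0$. The last equation of (4) forces $y=0$ and $Y=0$.

Finally, uniqueness of $y^*$ makes $M_1,\dots,M_c$ linearly independent, so $y$ is recovered from $X$ and $h$ by linear algebra. □

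**THEOREM 5.2** *Let $0<s\le t<1$, $N\ge3$, $\ell\ge1$ and $n=m$.*

*(i) If $K=(Q^3)^q$ with $q\ge2N+1$, every tree that solves (1) or is a strong $(s,t)$-oracle has a root node of degree at least $2^N-1$.*

*(ii) If $K=S^k_+$ with $k\ge4N+1$, every tree that is an $(s,t)$-oracle has a root node of degree at least $2^N-1$.*

*(iii) If $K=S^k_+$ with $k\ge16\ell+1$, every tree that solves (1) or is a strong $(s,t)$-oracle has a root node of degree at least $2^{\ell(\ell+1)/2}$.*

*The bounds for oracles hold even if only invertible $A$ are allowed.*

PROOF. (i) Choose $\theta$ transcendental over $E_{\mathcal T}$, put $E_0=E_{\mathcal T}(\theta)$, and let (3) be
$$\min\Big\{y_N+y_1-\theta y_0:\ \begin{pmatrix}1&y_{i-1}\\ y_{i-1}&y_i\end{pmatrix}\succeq0,\ \ 1\le i\le N\Big\}.$$
This program is strictly feasible. Its objective is at least $y_0^{2^N}+y_0^2-\theta y_0$, with equality exactly when $y_i=y_0^{2^i}$ for all $i$. So the optimum is unique, and $y_0^*$ solves $f(u)=\theta$, where
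$$f(u)=2^Nu^D+2u,\qquad D=2^N-1 .$$

The zeros of $f'$ are simple. At each of them $f(u)=2u(1-1/D)$, so the critical values are distinct. By Hilbert's theorem on polynomials with these two properties [22, §4.4], the Galois group of $f(u)-\theta$ over $E_0$ is the full symmetric group.

Regard the space $\mathcal L$ of (4) as a subspace of $(S^2)^q$, storing $h$ as $\mathrm{diag}(h,0)$ and padding with zero blocks. Lemmas 4.2 and 5.1 place $y_0^*$ in a $\mathcal T$-tower, and Lemma 4.3 gives the bound.

(ii) We need a subspace that contains a matrix of rank one. Let $\mathcal L'\subset S^{4N+1}$ consist of all matrices whose diagonal blocks, $2N$ of order two and one of order one, form a member of the space $\mathcal L$ just used. The other entries are unrestricted. Pad with zeros to order $k$.

A non-zero positive semi-definite member of $\mathcal L'$ has a non-zero positive semi-definite block diagonal, and so it yields $y^*$.

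Take a positive semi-definite $(X,Y,1)\in\mathcal L$. Each block of $X$ has rank one, since $y_i^*=(y_{i-1}^*)^2$. Each block of $Y$ then has rank at most one, since $\langle X,Y\rangle=0$. Write all the blocks as $v_jv_j^T$ and concatenate the $v_j$ into one vector $v$. Then $vv^T\in\mathcal L'$, so Lemmas 4.2(c) and 4.3 apply.

(iii) Put $r=8\ell$ and $c=\ell(\ell+1)/2$. Let $B_1,\dots,B_c$ be an integer basis of $S^\ell$, and let $b_i=\mathrm{tr}\,B_i$. Start from the data
$$M_0=\mathrm{diag}(I_{r-\ell},0),\qquad M_i=\mathrm{diag}(0,B_i).$$
We claim that for all nearby $M_0,\dots,M_c\in S^r$, program (3) is strictly feasible and has a unique optimum, at which the matrix has corank $\ell$.

For $y$ near $0$, feasibility means $\Sigma(y)\succeq0$, where $\Sigma(y)\in S^\ell$ is the Schur complement of the leading block. By the inverse function theorem, $\Sigma$ has a local inverse $\psi$, defined on a fixed ball about $0$ and depending smoothly on the data. For the initial data, $b^T\psi(U)=\mathrm{tr}\,U$. Hence for nearby data the gradient of $b^T\psi$ is positive definite near $0$. It follows that $y^*=\psi(0)$ is a strict local minimum, and by convexity it is the only global one. Also $\psi(\delta I)$ is strictly feasible for small $\delta>0$. This proves the claim.

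Choose such data with entries algebraically independent over $E_{\mathcal T}$, and adjoin them to form $E_0$. We use two classical facts.

- The projective variety of complex symmetric matrices of order $r$ and corank at least $\ell$ is irreducible, has codimension $c$, and has degree [14]
$$D=\prod_{j=0}^{\ell-1}\binom{r+j}{\ell-j}\Big/\binom{2j+1}{j}.$$
- A generic linear space of complementary dimension meets an irreducible complex projective variety of degree $D$ in $D$ points, whose Galois group is the full symmetric group. This is the uniform position theorem [1, Chapter III, §1], applied to a generic curve section, together with the equality of monodromy and Galois groups [13].

None of the $D$ points is at infinity, because the span of $M_1,\dots,M_c$ is generic and too small to meet the variety. Thus $y^*$ has $D$ conjugates over $E_0$, permuted by the full symmetric group. Since $\binom{r+j}{\ell-j}\ge8^{\ell-j}$ and $\binom{2j+1}{j}\le4^j$, we have $D\ge 4^\ell\,2^{\ell(\ell+1)/2}\ge 8$.

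Embed the space (4) block-diagonally in $S^k$, and apply Lemmas 4.2, 5.1 and 4.3. □

**REMARK 5.2** Randomization does not help. Lemma 4.2 uses correctness only along a sequence $\varepsilon\to0$. Suppose that a tree also receives finitely many independent uniform random reals. Almost surely, the parameters chosen above remain algebraically independent when these are added to its constants. So a tree whose root nodes have too small a degree almost surely errs for all small $\varepsilon$, and its success probability tends to zero.

### 5.3 Matching Upper Bounds

**THEOREM 5.3** *Up to factors polynomial in $n$, the cone $S^k_+$ has a $(t,t)$-oracle of cost $2^{O(k)}$. Solving (1) and strong $(t,t)$-separation cost $2^{O(k^2)}$ for $S^k_+$, and $2^{O(q)}$ for $(Q^3)^q$.*

PROOF. Consider at most two polynomials of degree at most four in $\nu$ variables. The sampling algorithm [4, Theorem 13.22] uses $2^{O(\nu)}$ arithmetic operations and comparisons to describe a point of every realizable sign pattern. Each point is given by rational functions of a real root of a polynomial of degree $2^{O(\nu)}$. Root nodes evaluate all these points at cost $2^{O(\nu)}$.

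For the first oracle, put $d=A^*(vv^T)$ and search for $v\in\mathbb R^k$ with
$$\langle d,x\rangle<0,\qquad \langle d,x\rangle^2>t^2\|d\|^2\|x\|^2 .$$
If there is none, (I) holds by Lemma 2.1. For the strong oracle, use $d=A^*(UU^T)$ with $U\in\mathbb R^{k\times k}$. To solve (1), find $U$ for which the squared distance from $UU^T+I$ to the range of $A$ is zero, and then solve a linear system. For $(S^2_+)^q$, take $U$ block-diagonal, with $4q$ entries. □

## 6. Deep Separation in the Bit Model

The lower bounds above use the vector returned in case (II). We now show that the choice between (I) and (II) is itself hard.

*Exact semi-definite feasibility* (SDF) asks whether, for given rational symmetric matrices, some real $y$ satisfies $M_0+\sum_i y_iM_i\succeq0$. No polynomial-time algorithm for it is known, and it is at least as hard as comparing integers given by arithmetic circuits [23]. In this section $0<s<t<1$ are fixed rationals, and $A$ is given by rational matrices whose order is part of the input.

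The first lemma removes ill-posed instances. It uses repeated squaring and its dual, as in [23]; a reduction of the same kind appears in [18, Appendix D]. We use two known facts:

- A feasible SDF instance of length $L$ has a solution with entries bounded by $2^{2^{\pi(L)}}$, for a fixed polynomial $\pi$ [21].
- A subspace meets $S^k_+$ only in $0$ exactly when its orthogonal complement contains a positive definite matrix.

**LEMMA 6.1** *From an SDF instance one can compute, in polynomial time, a rational subspace $\mathcal L\subset S^k$ with the following property. If the instance is feasible, then $\mathcal L$ contains a positive definite matrix. Otherwise $\mathcal L^\perp$ does.*

PROOF. For $a>0$ and $p\ge1$, let $\Gamma_{a,p}(h,z)$ be the following system, in which $\mu_p=h$ and the other $\mu_i$ and the $\rho_i$ are new variables:
$$\begin{pmatrix}\rho_i&\mu_{i-1}\\ \mu_{i-1}&4\mu_i\end{pmatrix}\succeq0\quad(1\le i\le p),\qquad 0\le z\le a\mu_0-\sum_i\rho_i .$$
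Put $a_i=a^{2^i}$. Testing block $i$ on the vector $(1,-a_{i-1}/2)$ gives $\rho_i\ge a_{i-1}\mu_{i-1}-a_i\mu_i$. Hence $z\le a_ph$.

Conversely, $\mu_{i-1}=2a_{i-1}\mu_i$ and $\rho_i=a_i\mu_i$ satisfy the system whenever $0\le z\le a_ph$. If $0<z<a_ph$, a slight increase in the $\rho_i$ satisfies it strictly. If $h=0$, the system forces all its variables to vanish.

Let $H_1(\xi)\succeq0$ denote the homogeneous block-diagonal system
$$hM_0+\sum_iy_iM_i\succeq0,\qquad -z\le y_i\le z,\qquad\Gamma_{2,\pi(L)}(h,z).$$
It has a solution with $H_1(\xi)\neq0$ exactly when the instance is feasible. In the infeasible case, some $Z\succeq I$ is therefore orthogonal to the range of $H_1$. These conditions on $Z$ form an SDF instance of polynomial length. So we may assume $2\,\mathrm{tr}\,Z\le2^{2^{p}}$, where $p$ is a fixed polynomial in $L$.

Now write $\tau=\mathrm{tr}(H_1(\xi)+\delta I)$, and let $\mathcal L$ be the range of the block-diagonal linear map that defines the system
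$$H_1(\xi)+\delta I\succeq0,\qquad \Gamma_{1/2,\,p}(\tau,\delta).$$
In the feasible case, a small $\delta>0$ gives a strict solution. In the infeasible case, every solution satisfies
$$\tau\le\langle Z,H_1(\xi)+\delta I\rangle=\delta\,\mathrm{tr}\,Z\le\tau/2 .$$
So $\tau=0$ and all blocks vanish. □

The next lemma converts this alternative, however ill-conditioned, into a constant Euclidean gap. For $M\in S^k$, with its upper triangular entries as coordinates, write $M=X+Z$ with $X\in\mathcal L$ and $Z\in\mathcal L^\perp$. Define
$$H(M,\eta,\zeta)=\mathrm{diag}\Big(X-\eta I,\ \ Z+\eta I,\ \ \tfrac s2\zeta-\mathrm{tr}\,X+\mathrm{tr}\,Z+k\eta\Big).$$
Let $\mathcal G$ be the feasibility cone of $H$, and let $\bar x=(0,0,-1)$.

**LEMMA 6.2** *The map $H$ is injective. If $\mathcal L$ contains a positive definite matrix, then $H$ is admissible and $-\bar x\in\mathcal G^*$. If $\mathcal L^\perp$ contains one, then $H$ is admissible and $\bar x$ is within distance $s/2$ of $\mathcal G$.*

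PROOF. If $H$ vanishes, then $0=\langle X,Z\rangle=-k\eta^2$, and all variables vanish.

Let $0\prec X_0\in\mathcal L$. Then $(X_0,\eta,\zeta)$ is a strict solution for small $\eta>0$ and large $\zeta$. Every strict solution satisfies
$$0<\langle X_0,Z+\eta I\rangle=\eta\,\mathrm{tr}\,X_0,\qquad 0<\langle X-\eta I,Z+\eta I\rangle=\eta\,(\mathrm{tr}\,X-\mathrm{tr}\,Z-k\eta).$$
Together with the last block, these give $\zeta>0$. By Lemma 2.1, $\zeta\ge0$ on $\mathcal G$.

Let $0\prec Z_0\in\mathcal L^\perp$, scaled to have trace $s/2$. Then $(Z_0,\eta,\zeta)$ is a strict solution for $\eta<0$ near zero and large $\zeta$. Moreover $(Z_0,0,-1)\in\mathcal G$, and its distance from $\bar x$ is at most $\mathrm{tr}\,Z_0$. □

This gives hardness for the strong oracle. The following lemma extends it to all oracles.

**LEMMA 6.3** *Let $H:\mathbb R^n\to S^r$ be injective and admissible, with feasibility cone $\mathcal G$. Put $\iota=\sum_{i=1}^r e_i\otimes e_i$ and*
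$$A(y,w,u)=\begin{pmatrix}I_r\otimes H(y)&w\iota\\ w\iota^T&u\end{pmatrix}.$$
*Then $A$ is injective and admissible. Its feasibility cone $\mathcal F$ contains $\mathcal G\times\{(0,0)\}$, and for every $d\in\mathcal G^*$ the vector $(d,0,0)$ is a limit of vectors in $\mathbf{ext}\,\mathcal F^*$.*

PROOF. Put $\phi(y)=\mathrm{tr}\,H(y)^{-1}$. Where $H(y)\succ0$, the Schur complement shows that $\mathcal F$ is described by $u\ge w^2\phi(y)$. All claims but the last are now immediate.

Since $\mathcal G$ is regular, it suffices to treat $d\in\mathbf{int}\,\mathcal G^*$. On $\{y:H(y)\succ0\}$, the function $\phi(y)+\langle d,y\rangle$ tends to infinity at the boundary and as $\|y\|\to\infty$. At a minimizer $y$ we have $\nabla\phi(y)=-d$.

The boundary of $\mathcal F$ is smooth at $(y,w,w^2\phi(y))$. The face of $\mathcal F^*$ orthogonal to this point is therefore a single ray, generated by $(w^2d,\,-2w\phi(y),\,1)$. Divide this extreme vector by $w^2$ and let $w\to\infty$. □

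**THEOREM 6.1** *(i) SDF reduces in polynomial time to one call of any $(s,t)$-oracle for the semi-definite cone. The feasibility cone in this call is regular, and only the choice between (I) and (II) is used.*

*(ii) A strong $(s,t)$-oracle for the semi-definite cone, with rational output, can be computed in polynomial time with calls to SDF.*

PROOF. (i) Apply Lemmas 6.1, 6.2 and 6.3 in turn, and call the oracle at $x=(\bar x,0,0)$. If the instance is feasible, then $-x$ is a limit of extreme vectors of $\mathcal F^*$, so (I) is false. If it is infeasible, then the unit vector $x$ is within $s/2$ of $\mathcal F$. In that case $\cos(d,x)\ge-s/2$ for all non-zero $d\in\mathcal F^*$, so (II) is impossible.

(ii) Put $\varepsilon=(t-s)/4$, and choose a rational $\beta$ between $(s+2\varepsilon)\|x\|$ and $t\|x\|$. The conditions
$$V\succeq0,\qquad \|A^*V\|\le1,\qquad\langle A^*V,x\rangle\le-\beta$$
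form an SDF instance. If it is infeasible, report (I).

Otherwise choose positive rationals $\rho$ and $\gamma$ of polynomial length, with $\rho$ at most the least positive singular value of $A$ and $\gamma(\rho+\|A^*I\|)\le\varepsilon$. Bisect on the coordinates of $A^*V$ with further SDF calls, and project the result onto the range of $A^*$. This gives a rational $\tilde d$ in that range, within $\gamma\rho$ of $d=A^*V$ for some solution $V$.

Then $\tilde d-d=A^*U$ for some $U$ with $\|U\|\le\gamma$. Hence
$$d':=\tilde d+\gamma A^*I=A^*(V+U+\gamma I)\in\mathcal F^* .$$
Since $\|d'-d\|\le\varepsilon$, we get $\cos(d',x)\le-(s+\varepsilon)/(1+\varepsilon)\le-s$. Output $d'$. □

**REMARK 6.1** These results settle the question of [6, §6.4] for oracles whose cost does not depend on conditioning. In the real-number model such an oracle must have exponential cost. In the bit model a polynomial-time oracle exists if and only if SDF is in P. They do not determine the best cost attainable when dependence on a condition measure is allowed.

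## References

[1] E. Arbarello, M. Cornalba, P. Griffiths, and J. Harris, *Geometry of algebraic curves, Vol. I*, Springer, 1985.

[2] C. Bajaj, *The algebraic degree of geometric optimization problems*, Discrete Comput. Geom. **3** (1988), 177–191.

[3] M. J. Bannister, W. E. Devanny, D. Eppstein, and M. T. Goodrich, *The Galois complexity of graph drawing*, arXiv:1408.1422, 2014.

[4] S. Basu, R. Pollack, and M.-F. Roy, *Algorithms in real algebraic geometry*, second ed., Springer, 2006.

[5] A. Belloni and R. M. Freund, *On the second-order feasibility cone: primal-dual representation and efficient projection*, SIAM J. Optim. **19** (2008), 1073–1092.

[6] A. Belloni, R. M. Freund, and S. Vempala, *An efficient re-scaled perceptron algorithm for conic systems*, MIT Operations Research Center Working Paper OR 379-06, 2006. Journal version: Math. Oper. Res. **34** (2009), 621–641. Section numbers refer to the working paper.

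[7] A. Ben-Tal and A. Nemirovski, *Lectures on modern convex optimization*, SIAM, 2001.

[8] S. Chubanov, *A strongly polynomial algorithm for linear systems having a binary solution*, Math. Program. **134** (2012), 533–570.

[9] D. Dadush, L. A. Végh, and G. Zambelli, *Rescaling algorithms for conic feasibility*, Math. Oper. Res. **45** (2020), 732–754.

[10] J. Dunagan and S. Vempala, *A simple polynomial-time rescaling algorithm for solving linear programs*, Math. Program. **114** (2008), 101–114.

[11] J. Faraut and A. Korányi, *Analysis on symmetric cones*, Oxford University Press, 1994.

[12] M. Grötschel, L. Lovász, and A. Schrijver, *Geometric algorithms and combinatorial optimization*, Springer, 1988.

[13] J. Harris, *Galois groups of enumerative problems*, Duke Math. J. **46** (1979), 685–724.

[14] J. Harris and L. W. Tu, *On symmetric and skew-symmetric determinantal varieties*, Topology **23** (1984), 71–84.

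[15] R. Hoberg and T. Rothvoss, *An improved deterministic rescaling for linear programming algorithms*, arXiv:1612.04782, 2016.

[16] A. K. Lenstra, H. W. Lenstra, and L. Lovász, *Factoring polynomials with rational coefficients*, Math. Ann. **261** (1982), 515–534.

[17] Y. Mansour, B. Schieber, and P. Tiwari, *The complexity of approximating the square root*, Proceedings of FOCS, 1989.

[18] A. Meiburg, *$\exists\mathbb R\subseteq\mathsf{CH}$*, arXiv:2610.10514, 2026.

[19] J. Nie, K. Ranestad, and B. Sturmfels, *The algebraic degree of semidefinite programming*, Math. Program. **122** (2010), 379–405.

[20] J. Peña and N. Soheili, *A deterministic rescaled perceptron algorithm*, Math. Program. **155** (2016), 497–510.

[21] L. Porkolab and L. Khachiyan, *On the complexity of semidefinite programs*, J. Global Optim. **10** (1997), 351–365.

[22] J.-P. Serre, *Topics in Galois theory*, Jones and Bartlett, 1992.

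[23] S. P. Tarasov and M. N. Vyalyi, *Semidefinite programming and arithmetic circuit evaluation*, Discrete Appl. Math. **156** (2008), 2070–2078.

[24] Y. Ye, M. J. Todd, and S. Mizuno, *An $O(\sqrt nL)$-iteration homogeneous and self-dual linear programming algorithm*, Math. Oper. Res. **19** (1994), 53–67.
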